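# Exact monotonicity of the local levels of higher criticism tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $i$th local level of a goodness of fit test based on order statistics is the null probability that the $i$th order statistic crosses its critical value. Gontscharuk, Landwehr and Finner showed that the local levels of the one-sided higher criticism (HC) test are asymptotically non-increasing for critical values $d\sim\sqrt{2\log\log n}$ taken from the Gumbel limit. We prove that they are strictly decreasing for every sample size $n$ if and only if $d\ge2$. This covers all one-sided HC tests of level at most $0.157$. For a given $n$, the threshold is $2-(3/4+o(1))(6/n)^{1/3}$. We also approximate the logarithm of the ratio of any two local levels by a difference of Kullback–Leibler divergences, with relative error $O(1/\log d)$ uniformly in $n$ and in both ranks. Finally, once $d$ exceeds an absolute constant, the local levels of the two-sided test decrease strictly towards the middle rank for every $n$.

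## 1. Introduction

Suppose that $X_1,\dots,X_n$, $n\ge 2$, are i.i.d. with values in $[0,1]$ and that uniformity is to be tested. Denote their order statistics by $X_{i:n}$, and those of a uniform sample by $U_{i:n}$. The one-sided higher criticism (HC) test with critical value $d>0$, cf. [6], rejects if
$$
\max_{1\le i\le n}\frac{i-nX_{i:n}}{\sqrt{nX_{i:n}(1-X_{i:n})}}>d .
$$
Equivalently, it rejects if $X_{i:n}<h(i)$ for some $i$, where
$$
h(y)=\frac{d^2+2y-d\sqrt{d^2+4y(n-y)/n}}{2(d^2+n)},\qquad 0<y\le n. \tag{1.1}
$$
Its *local levels* are
$$
\alpha_{i,n}=\mathbb P\big(U_{i:n}<h(i)\big)=\mathbb P\big(\mathcal B(n,h(i))\ge i\big),\qquad i=1,\dots,n, \tag{1.2}
$$
where $\mathcal B(n,u)$ stands for a binomial variable. Sections 1.1 and 1.2 review what is known about these numbers, and Section 1.3 describes our results.

### 1.1. Local levels of HC tests

Gontscharuk, Landwehr and Finner [10] introduced local levels to describe where a test is sensitive. They studied (1.2) for the critical values $d=d_n\sim\sqrt{2\log\log n}$ given by the limit theorems of Eicker [7] and Jaeschke [11]. Their main result, Theorem 5.1 in [10], concerns sequences of ranks $i_n<k_n$. It lists eleven cases in which $\alpha_{k_n,n}/\alpha_{i_n,n}$ has a limit in $(0,1]$, and states that any other limit is $0$.

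This asymptotic monotonicity does not order the local levels for any given $n$. Whenever both ranks are central, for example, the limit equals $1$ and leaves open which level is larger.

The later work known to us treats other questions: tests with equal local levels [9, 14], local levels of two-sample tests [8], and approximations to the global level of HC tests [13].

### 1.2. Related results on binomial tails

By (1.2), $\alpha_{i,n}$ is the probability that a binomial variable is at least $d$ standard deviations above its mean, in the case where this threshold is an integer. For $d=0$ one obtains $\mathbb P(\mathcal B(n,i/n)\ge i)$. Up to reflection, Chvátal conjectured that this is smallest at the integer nearest to $n/3$. Janson [12] proved this for large $n$ by Edgeworth expansions. Barabesi, Pratelli and Rigo [2] and Sun [16] proved it for all $n$. Differences of consecutive probabilities of this kind were treated by beta integrals in [15] and [5], and constant shifts of the mean were studied in [17].

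For fixed $d$ and $p=i/n$ away from $0$ and $1$, the lattice Edgeworth expansion (cf. [4, 12]) suggests
$$
\alpha_{i,n}\approx 1-\Phi(d)+\phi(d)\,\frac{3+(1-2p)(d^2-1)}{6\sqrt{np(1-p)}},
$$
where $\Phi$ and $\phi$ are the standard normal distribution function and density. The right-hand side decreases for $p<(d^2+2)/6$. This explains the constants below, but our proofs make no use of it.

### 1.3. Results and outline of the paper

We show that, for every $n$ and every $d>0$,
$$
\alpha_{i,n}>\alpha_{i+1,n}\qquad\text{whenever}\qquad \frac{i+1}{n}\le\frac{d^2+2}{6}.
$$
Hence the whole sequence is strictly decreasing if $d\ge2$. For each $d<2$ it fails to be monotone for all large $n$.

Section 2 gives an exact integral formula for $\alpha_{i,n}-\alpha_{i+1,n}$, on which all results rest. Section 3 contains the monotonicity theorem and the threshold for a given sample size. In Section 4 we replace the case distinction of [10] by a single non-asymptotic estimate and treat two-sided tests. Section 5 lists open points. The proofs are in Appendices A, B and C.

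## 2. An integral formula for differences of local levels

Fix $n$ and $d>0$, and regard the rank as a real variable $y\in(0,n]$. The number $u=h(y)\in(0,y/n)$ solves
$$
y-nu=d\sqrt{nu(1-u)}. \tag{2.1}
$$
We use the following functions of $y$:
$$
\sigma^2=\frac{y(n-y)}n,\qquad t=\frac d{\sqrt{d^2+4\sigma^2}},\qquad \varepsilon=\frac{2}{y(1-u)+(n-y)u},\qquad N=\varepsilon nu(1-u).
$$
Primes denote derivatives in $y$.

**Lemma 2.1.** *We have*
$$
\varepsilon y(1-u)=1+t,\qquad \varepsilon(n-y)u=1-t,\qquad \varepsilon(y-nu)=2t, \tag{2.2}
$$
$$
N=1-t+2ut,\qquad Ny/n=u(1+t),\qquad d^2\varepsilon N=4t^2, \tag{2.3}
$$
$$
u'=\varepsilon u(1-u),\qquad \varepsilon'=\varepsilon^2\Big(2u-1+\frac t2\Big),\qquad t'=\varepsilon t\Big(u-\frac12+\frac t2\Big). \tag{2.4}
$$

In particular, $N\ge\max(u,1-t)$. For $\tau\in[0,1]$ define the polynomials
$$
\begin{aligned}
P&=3u+ut+t-1,\\
Q&=2(1-\tau)ut+\frac{t^2}2-\tau u\varepsilon\Big(u+\frac t2-\tau\Big)-\tau(1-\tau)\frac t4\Big[2t+\varepsilon\Big(3u+t-\frac32-\tau\Big)\Big].
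\end{aligned}
$$
With $u,t,\varepsilon$ evaluated at $y$, put
$$
E(y,\tau)=2t^2-\varepsilon P+\varepsilon Q .
$$
By (2.3) we have $P=N(3y/n-1)$, and therefore
$$
2t^2-\varepsilon P=\frac{\varepsilon N}2\Big(d^2+2-\frac{6y}n\Big). \tag{2.5}
$$
Finally, let $b_i(u)=\binom ni u^i(1-u)^{n-i}$ and $D_i=\alpha_{i,n}-\alpha_{i+1,n}$.

**Theorem 2.1 (Differences of local levels).** *For $d>0$ and $1\le i\le n-1$,*
$$
D_i=\int_0^1\tau(1-\tau)\,b_i\big(h(i+\tau)\big)\,E(i+\tau,\tau)\,d\tau . \tag{2.6}
$$

The advantage of this representation is that the sign of the integrand can be determined pointwise.

**Lemma 2.2.** *Let $x\in[1,n-1]$ be real, $\tau\in[0,1]$ and $y=x+\tau$.*

(i) *If $\gamma=d^2+2-6(x+1)/n\ge0$, then $E(y,\tau)>2\gamma\,t(y)^2/d^2$.*

(ii) *If $x\le n-2$ and $6x/n\ge d^2+2+10d/\sqrt{n-x}$, then $E(y,\tau)<0$.*

## 3. Monotonicity of HC local levels in the finite case

The following theorem is our main result.

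**Theorem 3.1 (Exact monotonicity of HC local levels).** *Let $d>0$.*

(a) *If $1\le i\le n-1$ and $6(i+1)/n\le d^2+2$, then $\alpha_{i,n}>\alpha_{i+1,n}$.*

(b) *If $1\le i\le n-2$ and $6i/n\ge d^2+2+10d/\sqrt{n-i}$, then $\alpha_{i,n}<\alpha_{i+1,n}$.*

(c) *If $d\ge2$, then for every $n$*
$$
\alpha_{1,n}>\alpha_{2,n}>\dots>\alpha_{n,n}. \tag{3.1}
$$
*If $d<2$, then (3.1) fails for all sufficiently large $n$.*

For fixed $d<2$, parts (a) and (b) determine the sign of $D_i$ except for $O(\sqrt n)$ ranks near $n(d^2+2)/6$ and boundedly many ranks near $n$. Thus the constant $(d^2+2)/6$ is optimal for each such $d$. As $d\downarrow0$ it tends to Chvátal's constant $1/3$.

**Remark 3.1.** The condition $d\ge2$ holds at all customary significance levels. Indeed, if $d\le2$, then (2.1) gives $1-nh(1)\le2\sqrt{nh(1)}$, so that $nh(1)\ge(\sqrt2-1)^2$. The global level is then at least
$$
\alpha_{1,n}=1-(1-h(1))^n>1-\exp\big(-(\sqrt2-1)^2\big)>0.157 .
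$$
Hence (3.1) holds for every one-sided HC test of level at most $0.157$, whatever the sample size. For such a test, the ranks at which its critical values exceed those of a given test with equal local levels form an initial segment of $\{1,\dots,n\}$. This was observed numerically for $n=100,500,1000$ in Section 6 of [10].

For a given $n$, the threshold lies slightly below $2$. Let $d_n^*$ be the supremum of those $d>0$ for which (3.1) fails.

**Theorem 3.2 (Threshold for a given sample size).** *As $n\to\infty$,*
$$
d_n^*=2-\Big(\frac34+o(1)\Big)\Big(\frac6n\Big)^{1/3}.
$$

## 4. Ratios of local levels and two-sided tests

Next we determine how fast the local levels decrease. With $u=h(y)$ and $0\log0=0$, let
$$
\Psi(y)=y\log\frac{y}{nu}+(n-y)\log\frac{n-y}{n(1-u)} .
$$
This is $n$ times the Kullback–Leibler divergence used by Berk and Jones [3], evaluated on the HC boundary. Put $s=\operatorname{artanh}t=\operatorname{arsinh}(d/(2\sigma))$. By (2.2) and (2.4), for $y<n$,
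$$
\Psi'=\log\frac{y(1-u)}{(n-y)u}-\varepsilon(y-nu)=2(s-t).
$$
Consequently, for $i<k$,
$$
\Delta_{i,k}:=\Psi(k)-\Psi(i)=2\int_i^k(s-t)\,dy>0 . \tag{4.1}
$$
We write $\sigma_i,t_i,s_i$ for the values at $y=i$.

**Theorem 4.1 (Ratios of HC local levels).** *There are absolute constants $c,C>0$ such that, for all $n$, all $d\ge2$ and all $1\le i<k\le n$,*
$$
\Big|\log\frac{\alpha_{i,n}}{\alpha_{k,n}}-\Delta_{i,k}\Big|\le\frac{C}{\log d}\,\Delta_{i,k}, \tag{4.2}
$$
$$
\log\frac{\alpha_{i,n}}{\alpha_{k,n}}\ge c\Big(1-\frac4{d^2}\Big)\Delta_{i,k}. \tag{4.3}
$$
*Moreover,*
$$
\frac{\alpha_{i+1,n}}{\alpha_{i,n}}\le1-\Big(1-\frac4{d^2}\Big)\frac{t_i^3}6 . \tag{4.4}
$$

The error in (4.2) is relative to $\Delta_{i,k}$, so the estimate remains informative when the ratio tends to $1$. The next statement follows at once.

**Corollary 4.1.** *Let $i_n<k_n$ be arbitrary ranks, and let $d=d_n$ be arbitrary critical values with $\liminf d_n>2$. Then $\alpha_{k_n,n}/\alpha_{i_n,n}$ tends to $1$ if and only if $\Delta_{i_n,k_n}\to0$, and to $0$ if and only if $\Delta_{i_n,k_n}\to\infty$. If $d_n\to\infty$, then for every $\Delta\in[0,\infty]$,*
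$$
\alpha_{k_n,n}/\alpha_{i_n,n}\to e^{-\Delta}\quad\Longleftrightarrow\quad\Delta_{i_n,k_n}\to\Delta .
$$

**Remark 4.1.** Let $d^2\sim2\log\log n$ as in [10]. In cases (i)–(ix) of Theorem 5.1 in [10] we have $\min(\sigma_i,\sigma_k)/d\to\infty$. Then (4.1) gives
$$
\Delta_{i,k}\sim\frac{d^3}{12}\int_i^k\sigma^{-3}dy=\frac{d^3}6\Big(\frac{1-2i/n}{\sigma_i}-\frac{1-2k/n}{\sigma_k}\Big).
$$
In cases (x) and (xi), the difference $k-i=m$ is fixed and $\sigma_i^2/\log\log n\to a\in(0,\infty)$. The ratio then tends to $\big(e^{2t}(1-t)/(1+t)\big)^m$ with $t=(1+2a)^{-1/2}$.

The two-sided HC test also rejects if $X_{i:n}>1-h(n+1-i)$ for some $i$. For $d\ge1$ its local levels are
$$
\alpha^=_{i,n}=\alpha_{i,n}+\alpha_{n+1-i,n},
$$
cf. Section 2 of [10]. The two summands move in opposite directions, so Theorem 3.1 alone does not give the shape of this symmetric sequence.

**Theorem 4.2 (Two-sided local levels).** *There is an absolute constant $d_0$ such that, for all $d\ge d_0$ and all $n$,*
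$$
\alpha^=_{i,n}>\alpha^=_{i+1,n}\qquad\text{for }1\le i<n/2 .
$$

## 5. Concluding remarks

Monotonicity of the one-sided HC local levels is a finite-sample property, with sharp threshold $d=2$. Three points remain open. We have not computed the constant $d_0$ in Theorem 4.2, and we do not know whether any restriction beyond $d\ge1$ is needed. For $d<2$ we have not determined the sign of $D_i$ at the ranks left out by Theorem 3.1(a) and (b). Finally, it would be interesting to treat other phi-divergence tests. The interpolation used to prove Theorem 2.1 applies to any smooth boundary, but the polynomial system (2.4) is specific to HC.

## Appendix A: Proofs of Section 2

**Proof of Lemma 2.1.** Put $A=y(1-u)$ and $B=(n-y)u$. Then $A-B=y-nu$ and $AB=\sigma^2nu(1-u)$. By (2.1),
$$
(A+B)^2=(A-B)^2+4AB=nu(1-u)(d^2+4\sigma^2).
$$
Thus $t=(A-B)/(A+B)$. Together with $\varepsilon=2/(A+B)$, this gives (2.2).

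The first two identities in (2.3) follow from $nu(1-u)=uA+(1-u)B$ and $Ny/n=u\varepsilon A$. The third follows by multiplying (2.1) by $\varepsilon$ and squaring.

Differentiating (2.1) and multiplying by $\varepsilon u(1-u)$ yields
$$
\varepsilon u(1-u)=u'\,[N+t(1-2u)]=u'.
$$
Hence
$$
(1/\varepsilon)'=\tfrac12\big[1-2u-u(1+t)+(1-u)(1-t)\big]=1-2u-t/2 .
$$
Finally, $t=\varepsilon(y-nu)/2$ gives $t'=t\varepsilon'/\varepsilon+\varepsilon(1-N)/2$, which is the last identity in (2.4). $\square$

**Proof of Theorem 2.1.** Let $y=i+\tau$, $0\le\tau\le1$, and define
$$
F(\tau)=\mathbb P\big(\mathcal B(n,u)\ge i+1\big)+\lambda\, b_i(u),
$$
where
$$
\lambda=(1-\tau)-\tau(1-\tau)t+\tau^2(1-\tau)u\varepsilon+\tfrac14\tau^2(1-\tau)^2t\varepsilon .
$$
Then $F(0)=\alpha_{i,n}$ and $F(1)=\alpha_{i+1,n}$. By (2.2) and (2.4),
$$
\frac{d}{d\tau}\log b_i(u)=\varepsilon(i-nu)=2t-\tau\varepsilon \tag{A.1}
$$
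and
$$
\frac d{d\tau}\mathbb P\big(\mathcal B(n,u)\ge i+1\big)=\frac{(n-i)b_i(u)}{1-u}\,u'=b_i(u)(1-t+\tau u\varepsilon).
$$
Therefore
$$
\frac{dF}{d\tau}=b_i(u)\big(1-t+\tau u\varepsilon+L[\lambda]\big),\qquad L[g]=\frac{dg}{d\tau}+(2t-\tau\varepsilon)g .
$$
From (2.4) we get $(u\varepsilon)'=u\varepsilon^2(u+t/2)$ and $(t\varepsilon)'=t\varepsilon^2(3u+t-3/2)$. The four summands of $\lambda$ thus give
$$
\begin{aligned}
1-t+\tau u\varepsilon+L[1-\tau]&=(1-2\tau)t+\tau u\varepsilon-\tau(1-\tau)\varepsilon,\\
L[-\tau(1-\tau)t]&=-(1-2\tau)t-\tau(1-\tau)\big[2t^2+t\varepsilon(u-\tfrac12+\tfrac t2-\tau)\big],\\
L[\tau^2(1-\tau)u\varepsilon]&=(2\tau-3\tau^2)u\varepsilon+\tau^2(1-\tau)u\varepsilon\big[2t+\varepsilon(u+\tfrac t2-\tau)\big],\\
L[\tfrac14\tau^2(1-\tau)^2t\varepsilon]&=\tau(1-\tau)(\tfrac12-\tau)t\varepsilon+\tfrac14\tau^2(1-\tau)^2t\varepsilon\big[2t+\varepsilon(3u+t-\tfrac32-\tau)\big].
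\end{aligned}
$$
The right-hand sides add up to $-\tau(1-\tau)E(y,\tau)$. Integration over $[0,1]$ gives (2.6). $\square$

**Proof of Lemma 2.2.** Put $v=\varepsilon u(1-u)$. We first prove an algebraic inequality: for arbitrary numbers $\tau,u,t\in[0,1]$ and $\varepsilon\ge0$,
$$
\varepsilon P\le2t^2\quad\Longrightarrow\quad Q+3(1-\tau)v\ge\tfrac32(1-\tau)ut+\tfrac5{16}v . \tag{A.2}
$$

Assume $\varepsilon P\le 2t^2$. Since $3u+t-3/2-\tau\le P$, we have
$$
\tau(1-\tau)\frac t4\Big[2t+\varepsilon\Big(3u+t-\frac32-\tau\Big)\Big]\le\frac t{16}(2t+2t^2)\le\frac{t^2}4 . \tag{A.3}
$$
Writing $P=2u(1+t)-(1-u)(1-t)$ and using $t^2/(1+t)\le t/2$, we obtain
$$
u\varepsilon\le\frac t2+\frac{\varepsilon(1-u)(1-t)}2 .
$$
Moreover, $u+t/2-\tau=u(1-\tau+t/2)+(1-u)(t/2-\tau)$. Hence
$$
\begin{aligned}
\tau u\varepsilon\Big(u+\frac t2-\tau\Big)
&\le\frac{\tau ut}2\Big(1-\tau+\frac t2\Big)+v\Big[\frac{\tau(1-t)}2\Big(1-\tau+\frac t2\Big)+\frac{\tau t}2-\tau^2\Big]\\
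&\le\frac{(1-\tau)ut}2+\frac{t^2}4+v\Big[\frac3{16}+\frac\tau2-\tau^2\Big].
\end{aligned} \tag{A.4}
$$
The last step uses $\tau(1-\tau)\le1/4$ and $t(1-t)\le1/4$. Inserting (A.3) and (A.4) into $Q$ gives
$$
Q+3(1-\tau)v\ge\tfrac32(1-\tau)ut+v\big(3-\tfrac72\tau+\tau^2-\tfrac3{16}\big).
$$
As $3-\frac72\tau+\tau^2\ge\frac12$ on $[0,1]$, this proves (A.2).

(i) Since $N/n=v$, formulas (2.5) and (2.3) give
$$
2t^2-\varepsilon P=2\gamma t^2/d^2+3(1-\tau)\varepsilon v\ge0 .
$$
So (A.2) applies and yields $E\ge2\gamma t^2/d^2+5\varepsilon v/16$. The last term is positive.

(ii) Put $j=n-x\ge2$ and $\Gamma=d^2+2-6x/n\le-10d/\sqrt j$. By (2.5),
$$
E/\varepsilon=N\Gamma/2-3\tau v+Q .
$$
We combine $-3\tau v$ with the third term of $Q$:
$$
-3\tau v-\tau u\varepsilon(u+t/2-\tau)=\tau u\varepsilon(2u+\tau-3-t/2)\le0 .
$$
Since $1\le y\le n-1$, we have $\varepsilon\le2$. The last term of $Q$, including its sign, is therefore at most $5t/16$. Consequently,
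$$
E/\varepsilon\le N\Gamma/2+2ut+t^2/2+5t/16 .
$$
The hypothesis implies $x>n/3$ and $d/\sqrt j<2/5$. Thus $\sigma^2\ge(j-1)/3\ge j/6$, and
$$
t\le\frac d{2\sigma}\le\frac{5d}{4\sqrt j}<\frac12 .
$$
It follows that $N\ge\max(u,1/2)$, and so
$$
\frac E\varepsilon\le\frac N2\Big(\Gamma+\frac{25}4t\Big)\le\frac N2\Big(-10+\frac{125}{16}\Big)\frac d{\sqrt j}<0 . \qquad\square
$$

## Appendix B: Proofs of Section 3

**Proof of Theorem 3.1.** Parts (a) and (b) follow from Theorem 2.1 and Lemma 2.2 with $x=i$. If $d\ge2$, the condition in (a) holds for every $i\le n-1$. If $d<2$, choose $p$ with $(d^2+2)/6<p<1$. Then $i=\lfloor pn\rfloor$ satisfies the condition in (b) for all large $n$. This proves (c). $\square$

**Proof of Theorem 3.2.** Consider sequences $d\to2$ and $j=n-i=O(n^{2/3})$ as $n\to\infty$. Let $y=i+\tau$. All limits below are uniform in $\tau\in[0,1]$. By (2.1), $0<y/n-u\le d/(2\sqrt n)$, so $u\to1$.

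First suppose that $j$ is fixed. Then $t\to t_\infty=(1+j-\tau)^{-1/2}$. By (2.3), $\varepsilon\to\varepsilon_\infty=t_\infty^2/(1+t_\infty)$. The limiting values satisfy $\varepsilon P=2t^2$. Hence (A.2) with $u=1$ shows that the limit of $E$ is at least $\frac32(1-\tau)t_\infty\varepsilon_\infty$. By (A.1), the quotient $b_i(u)/b_i(h(i))$ stays between two positive constants. So (2.6) gives
$$
D_i>0\qquad\text{for all large }n. \tag{B.1}
$$

Now suppose that $j\to\infty$. Then $t\sim j^{-1/2}$, $N\to1$, $\varepsilon\sim1/j$, and
$$
Q=\big(2(1-\tau)+o(1)\big)j^{-1/2}.
$$
By (A.1), $b_i(u)\sim b_i(h(i))$. We insert these relations and (2.5) into (2.6). Since $1/n=o(j^{-1/2})$, we obtain
$$
\frac{12j\,D_i}{b_i(h(i))}=(1+o(1))\Big(d^2-4+\frac{6j}n\Big)+\frac{2+o(1)}{\sqrt j}. \tag{B.2}
$$
The inequality of arithmetic and geometric means gives
$$
\frac{6j}n+\frac2{\sqrt j}\ge3\Big(\frac6n\Big)^{1/3}, \tag{B.3}
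$$
with equality at $j=(n/6)^{2/3}$.

Let $\theta>3$. Choose $d^2=4-\theta(6/n)^{1/3}$ and $j=\lceil(n/6)^{2/3}\rceil$. Then (B.2) is negative for large $n$, so (3.1) fails.

Let $0<\theta<3$. Assume that for infinitely many $n$ there are $d$ and $i$ with $d^2\ge4-\theta(6/n)^{1/3}$ and $D_i\le0$. Theorem 3.1(a) forces $6(j-1)/n<4-d^2$. Hence $d<2$, $d\to2$ and $j=O(n^{2/3})$. Along a subsequence, $j$ is either fixed or tends to infinity. The first case contradicts (B.1), and the second contradicts (B.2) and (B.3).

Thus $4-(d_n^*)^2\sim3(6/n)^{1/3}$, which is the assertion. $\square$

## Appendix C: Proofs of Section 4

Throughout this appendix $d\ge2$. The positive constants $c,C$ and the constants in $O$-terms are absolute and may change from line to line. For $1\le i\le n-1$ we have $\sigma_i^{-2}=1/i+1/(n-i)\le2$.

**Lemma C.1.** *Let $1\le i\le n-1$ and $i\le y<\min(i+2,n)$. Then*
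$$
t_i^2/3\le t^2\le3t_i^2,\qquad \varepsilon\le5\sigma_i^{-2}\le15t_i^2, \tag{C.1}
$$
$$
\Psi'(y)\ge c\,s_it_i^2,\qquad c\,s_it_i^2\le\Delta_{i,i+1}\le C s_it_i^2, \tag{C.2}
$$
$$
\sigma_i^{-2}\le C s_it_i/\log d . \tag{C.3}
$$

**Proof.** We have $\sigma_i^2-2\le\sigma^2\le3\sigma_i^2$. As $d^2\ge4$, this gives the bounds on $t$. By concavity of $\operatorname{arsinh}$, it also gives $s\ge s_i/\sqrt3$. Next,
$$
\varepsilon(1-u)=\frac{1+t}y\le2\sigma_i^{-2},\qquad \varepsilon u\le\varepsilon N=\frac{4t^2}{d^2}\le3\sigma_i^{-2},\qquad t_i^2\ge\frac1{1+\sigma_i^2}\ge\frac{1}{3\sigma_i^{2}}.
$$
This proves (C.1).

The power series of $\operatorname{artanh}$ shows that $st^2/3\le s-t\le st^2$. The lower bounds in (C.2) follow. For $y=i+\tau$ with $\tau<1$ we have $\sigma^2\ge(1-\tau)\sigma_i^2$, and hence $s\le s_i/\sqrt{1-\tau}$. Integration gives the upper bound.

Finally, $\sigma_i^{-2}/(s_it_i)=2\sinh(2s_i)/(d^2s_i)$. The function $\sinh(2s)/s$ is increasing, and $s_i\le s^*=\operatorname{arsinh}(d/\sqrt2)$. Since $\sinh(2s^*)\le Cd^2$ and $s^*\ge\log d$, we get (C.3). $\square$

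We also need a tail bound of a classical type, cf. Bahadur [1]. We include its short proof.

**Lemma C.2.** *For $1\le i\le n$, put $\beta_i=b_i(h(i))(1+t_i)/(2t_i)$. Then*
$$
\alpha_{i,n}\le\beta_i\le(1+d^{-2})\,\alpha_{i,n}.
$$

**Proof.** For $0\le w\le h(i)$ let $g(w)=b_i(w)\,i(1-w)/(i-nw)$. Then $g(0)=0$, and $g(h(i))=\beta_i$ by (2.2). Differentiation gives
$$
\frac{dg}{dw}=\frac{i\,b_i(w)}w\Big[1+\frac{(n-i)w}{(i-nw)^2}\Big].
$$
The first factor is the density of $U_{i:n}$. The bracket lies in $[1,1+d^{-2}]$, because $(n-i)w\le nw(1-w)\le(i-nw)^2/d^2$ for $w\le h(i)$. Integrating over $[0,h(i)]$ proves the lemma. $\square$

**Proof of Theorem 4.1.** We begin with (4.4). Since $1/\sigma_i<d$, we have $h(i+1)<i/n$. The function $b_i$ increases on $[0,i/n]$, so $b_i(h(y))\ge b_i(h(i))$ for $y\in[i,i+1]$. On this interval $\sigma^2\le2\sigma_i^2$, and hence $t^2\ge t_i^2/2$. Theorem 2.1 and Lemma 2.2(i), where $\gamma\ge d^2-4$, now give
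$$
D_i\ge\Big(1-\frac4{d^2}\Big)\frac{t_i^2}6\,b_i(h(i)).
$$
By Lemma C.2, $\alpha_{i,n}\le b_i(h(i))/t_i$. This proves (4.4).

Both $\log(\alpha_{i,n}/\alpha_{k,n})$ and $\Delta_{i,k}$ are sums over consecutive ranks. It therefore suffices to prove (4.2) and (4.3) for $k=i+1$. For (4.2) we fix a sufficiently small absolute constant $\eta\in(0,1/2]$ and distinguish two cases.

*Case 1: $t_i\le\eta d^{-1/2}$.* Let $y\in[i,i+1]$. By (2.4) and (C.1), $t=t_i(1+O(t_i^2))$ and $N\ge1-t\ge1/3$. So (2.3) gives $\varepsilon=O(t^2/d^2)$. As $P$ and $Q$ are bounded, $E=2t^2(1+O(d^{-2}))$. By (A.1), $b_i(u)=b_i(h(i))(1+O(t_i))$. Theorem 2.1 and Lemma C.2 yield
$$
D_i/\alpha_{i,n}=\tfrac23t_i^3\big(1+O(d^{-1/2})\big).
$$
For small $\eta$ this is at most $1/2$. Hence the same formula holds for $\log(\alpha_{i,n}/\alpha_{i+1,n})=-\log(1-D_i/\alpha_{i,n})$. It also holds for $\Delta_{i,i+1}$, because $\Psi'=\frac23t^3(1+O(t^2))$. Since $\Delta_{i,i+1}\ge ct_i^3$ and $d^{-1/2}\le C/\log d$, we obtain (4.2).

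*Case 2: $t_i>\eta d^{-1/2}$.* For all $1\le m\le n$,
$$
\log\beta_m=-\Psi(m)+\log b_m(m/n)+\log\frac{d+\sqrt{d^2+4\sigma_m^2}}{2d}.
$$
With $j=n-i$ and $0^0=1$,
$$
\frac{b_{i+1}((i+1)/n)}{b_i(i/n)}=\Big(1+\frac1i\Big)^i\Big(1-\frac1j\Big)^{j-1}=\exp\big(O(\sigma_i^{-2})\big).
$$
The derivative of $\log(d+\sqrt{d^2+4\sigma^2})$ in $y$ has modulus at most $2t^2/d^2$, which is $O(\sigma_i^{-2})$ on $[i,i+1]$. Thus Lemma C.2 gives
$$
\log(\alpha_{i,n}/\alpha_{i+1,n})=\Delta_{i,i+1}+O(\sigma_i^{-2}+d^{-2}).
$$
By (C.2), $\Delta_{i,i+1}\ge ct_i^3\ge cd^{-3/2}$, so $d^{-2}\le Cd^{-1/2}\Delta_{i,i+1}$. If $t_i\le1/2$, then $\sigma_i^{-2}=O(d^{-2})$. If $t_i>1/2$, then (C.2) and (C.3) give $\sigma_i^{-2}\le C\Delta_{i,i+1}/\log d$. This completes the proof of (4.2).

For $d$ above a suitable absolute constant $d_1$, (4.3) follows from (4.2). For $d\le d_1$ we have $s_i/t_i\le\cosh s_i\le C$. Then $\Delta_{i,i+1}\le Ct_i^3$ by (C.2), and (4.3) follows from (4.4). $\square$

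**Proof of Theorem 4.2.** Let $d\ge3$. We have
$$
\alpha^=_{i,n}-\alpha^=_{i+1,n}=D_i-D_{n-i},
$$
and we compare the two integrands in (2.6) pointwise.

Fix $\tau\in(0,1)$. For real $x\in[1,n-1]$ put $y=x+\tau$. Quantities without an argument are evaluated at $y$. Lemma 2.2(i) gives $E=E(y,\tau)>t^2$, so we may define
$$
R(x)=x\log\frac ux+(n-x)\log\frac{1-u}{n-x}+\log E-\log t(x)^2 .
$$
For an integer $m$, the integrand of $D_m$ equals $\tau(1-\tau)w_me^{R(m)}$, where
$$
w_m=\binom nm m^m(n-m)^{n-m}t_m^2=w_{n-m}.
$$
It is therefore enough to show that $R(m+1)<R(m)$ for $1\le m\le n-2$.

Differentiating with the help of (2.2) and (2.4), we find
$$
\frac{dR}{dx}=-\Psi'(y)+T_1+T_2+T_3,
$$
where, with $r=\tau/(n-x)$,
$$
\begin{aligned}
T_1&=\log(1+\tau/x)-\log(1-r)-\tau\varepsilon,\\
T_2&=\partial_y\log(E/t^2),\\
T_3&=(\log t^2)'(y)-(\log t^2)'(x).
\end{aligned}
$$
We claim that the integral of each $T_l$ over $x\in[m,m+1]$ is at most $Ct_m\sigma_m^{-2}$. We use Lemma C.1 with $i=m$. In particular, $\sigma_m^{-2}\le Ct_m$ and $\varepsilon\le Ct^2$.

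*The term $T_1$.* By (2.2), $\varepsilon=(1+t)/y+(1-t)/(n-y)$. Hence $\tau\varepsilon\ge\tau/y+(1-t)r$, and
$$
T_1\le x^{-2}+tr+\big(-\log(1-r)-r\big).
$$
As $r\le1/(n-x)$, the last term has integral at most $C(n-m)^{-2}$. This includes $m=n-2$, where the logarithmic singularity of the bound is integrable. The integral of $T_1$ is thus at most $C(\sigma_m^{-4}+t_m\sigma_m^{-2})$.

*The term $T_2$.* We have $E/t^2=2+(\varepsilon/t^2)(Q-P)$. The polynomial $Q-P$ is the sum of $1-3u$ and monomials that each contain $t$ or $\varepsilon$. By (2.4), $u'>0$, and the logarithmic derivatives of $u,t,\varepsilon$ are $O(\varepsilon)$. Hence
$$
|Q-P|\le C,\qquad \partial_y(Q-P)\le C\varepsilon(t+\varepsilon)\le C\varepsilon t .
$$
Also by (2.4), $(\varepsilon/t^2)'=-(\varepsilon t/2)(\varepsilon/t^2)$. Since $\varepsilon/t^2\le C$ and $E/t^2>1$, we get $T_2\le C\varepsilon t\le Ct_m\sigma_m^{-2}$.

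*The term $T_3$.* On $[m,m+2]$,
$$
(\log t^2)''=\frac8{n(d^2+4\sigma^2)}+\frac{16(1-2y/n)^2}{(d^2+4\sigma^2)^2}\le C\sigma_m^{-4},
$$
because $n\ge4\sigma_m^2$ and $d^2+4\sigma^2\ge4\sigma_m^2$. Hence $T_3\le C\sigma_m^{-4}$.

This proves the claim. Together with (C.2) and (C.3), it gives
$$
R(m+1)-R(m)\le-c\,s_mt_m^2+Ct_m\sigma_m^{-2}\le-\Big(c-\frac C{\log d}\Big)s_mt_m^2 .
$$
The right-hand side is negative as soon as $d$ exceeds an absolute constant. $\square$
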